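# Optimal Noise Exponents for Topic Models with Mixed Discrete and Continuous Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Giesen et al. extended latent Dirichlet allocation by continuous features that are convex combinations of topic-specific spherical Gaussians, and showed how to learn this model from its first three moments. We determine how many samples are needed to estimate the topic means when the noise level $s$ is large. We fix the number $t$ of topics, the dictionary, and a document length of at least $t$, and we assume well-conditioned means in $\mathbb R^m$ and a known Dirichlet concentration. Call topics tied if they share their Dirichlet parameter, variance, and word distribution. For accuracy $\varepsilon$ and all sufficiently large $s$, the sample complexity is of order $ms^2/\varepsilon^2$ without ties, $ms^4/\varepsilon^2$ if the largest tie is a pair, and $(ms^4+s^6)/\varepsilon^2$ otherwise, with constants that depend on the parameters other than the means. The lower bounds hold even if these parameters are known, and one estimator attains all three without knowing the ties. For fixed $m$, we also show that every function of the first three empirical moments needs order $s^6/\varepsilon^2$ samples once four topics share a word distribution. Hence, three moments can lose a factor of $s^4$. Without text and without ties, the optimal exponent requires moments of order at least $2t-1$.

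## 1 Introduction

Documents that combine text with real-valued features, such as image embeddings, call for topic models with both kinds of variables. [Giesen *et al.*, 2021] proposed such an extension of latent Dirichlet allocation (LDA) [Blei *et al.*, 2003]. Building on [Hsu and Kakade, 2013; Anandkumar *et al.*, 2014], they gave a polynomial-time estimator that uses the first three moments, and they proved it consistent for linearly independent topics. Here, we ask how many documents any estimator needs when the continuous features are noisy, and whether three moments are the right statistics.

For latent-variable models with additive Gaussian noise of level $s$, such questions have a standard answer. If $k$ is the lowest order of moments that identifies the parameters, then the sample complexity typically scales as $s^{2k}$ [Bandeira *et al.*, 2017; Perry *et al.*, 2019; Balanov *et al.*, 2026b], and moment estimators are essentially efficient [Balanov *et al.*, 2026a]. In multi-reference alignment, for instance, the exponent is $6$ for generic signals and drops to $4$ when the latent distribution is asymmetric [Abbe *et al.*, 2019]. This rule suggests the exponent $6$ for the mixed topic model. We show that the exponent is $2$ for almost all parameters, because the noise level in this model is itself a function of the topic proportions.

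We are not aware of earlier sharp bounds for this model. Its continuous part is a spherical version of the normal compositional model of hyperspectral imaging [Stein, 2003]. The closest work is [Dharmawan and Chin, 2026], which proves identifiability and testing lower bounds for two topics and one feature. Its authors remark that further features would reveal the random variance factor, but they leave the effect unquantified. For uniformly distributed proportions and noise of constant level, [Saberi *et al.*, 2025] give a lower bound that is quadratic and an upper bound that is exponential in the noise level. [Do *et al.*, 2025] and [Nguyen and Ho, 2026] obtain rates for admixtures in which each word or vector comes from a single topic. These models lack the random noise level that drives our results.

Let there be $t\ge2$ topics with word distributions $P=(p_1,\dots,p_t)$ over $d$ words, means $M=(\mu_1,\dots,\mu_t)\in\mathbb R^{m\times t}$, and standard deviations $\sigma_i=s\tau_i$, where $s\ge1$ and $\tau_i>0$. A document $(x,y)$ is generated as follows:

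1. Draw $h\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_t)$. As in [Giesen *et al.*, 2021], the sum $\alpha_0=\sum_i\alpha_i$ is known.
2. Draw the word counts $x\sim\mathrm{Mult}(l,Ph)$.
3. Draw independent $y_i\sim\mathcal N(\mu_i,\sigma_i^2I)$ and set $y=\sum_ih_iy_i$.

Given $h$, we therefore have
$$y\sim\mathcal N(Mh,\;s^2Q\,I),\qquad Q=\sum_i\tau_i^2h_i^2,$$
and $Q$ lies between two positive constants. The case $d=1$ is the model without text, where $l$ plays no role.

We call $\zeta_i=(\alpha_i,\tau_i,p_i)$ the *type* of topic $i$ and $\eta=(\zeta_1,\dots,\zeta_t)$ the *profile*. A *class* is a maximal set of topics of equal type, and $r$ is the size of the largest class. We assume $t\le m$ and that $M$ lies in the set $\mathcal M$ of matrices with all singular values in $[1/2,2]$. Let $\operatorname{dist}(M,M')=\min_\pi\max_i|\mu_{\pi(i)}-\mu_i'|$, where $\pi$ ranges over permutations. An estimator from $n$ independent documents is *$\varepsilon$-accurate* if, for every $M\in\mathcal M$, its output is within distance $\varepsilon$ of $M$ with probability at least $0.9$.

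Our main contribution (Theorems 1 and 2) is that, for $l\ge t$ and $s$ large in terms of $\varepsilon$, the sample complexity is of order $N_r/\varepsilon^2$, where
$$N_1=ms^2,\qquad N_2=ms^4,\qquad N_r=ms^4+s^6\quad(r\ge3).$$
Theorem 3 then bounds what low-order moments can achieve. As an example, take four topics with a common variance, no text, and fixed $m$. For a symmetric Dirichlet prior, every estimator needs order $s^6$ samples. For $\alpha=(1,2,3,4)$, order $s^2$ samples suffice, but every estimator based on three moments still needs order $s^6$.

Throughout, $|\cdot|$ is the Euclidean norm of a vector or tensor, $\|\cdot\|$ is the spectral norm, and $(\alpha)_k$ is the rising factorial. Constants $c,C>0$ may depend on $t,d,l$, and $\eta$. They never depend on $s,n,\varepsilon$, or $M$, and they depend on $m$ only where we say so.

## 2 Transformed Moments

In this section, we derive moment equations that are additive over the topics and show that they separate topics of different types. We use the familiar representation of the Dirichlet distribution by independent Gamma variables, which underlies the reductions in [Anderson *et al.*, 2013; Podosinnikova *et al.*, 2015]. For pure LDA, the resulting equations of all orders appear in [Do *et al.*, 2025].

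For $g\sim\mathrm{Gamma}(\alpha,1)$, let $b_j(\alpha)$ be the $j$-th cumulant of $g^2$. It is a polynomial in $\alpha$. For a type $\zeta=(\alpha,\tau,p)$, put
$$\beta_0(\zeta)=\alpha,\qquad\beta_j(\zeta)=\tau^{2j}b_j(\alpha)\quad(j\ge1).$$
Since $E[g^{2j}e^{zg}]=(\alpha)_{2j}(1-z)^{-\alpha-2j}$, we have the identity of formal power series
$$\log E\,e^{zg+v\tau^2g^2}=-\alpha\log(1-z)+\sum_{j\ge1}\frac{\beta_j(\zeta)\,v^j}{j!\,(1-z)^{2j}}.\tag{1}$$

Every homogeneous polynomial of degree $k$ in $u\in\mathbb R^m$ can be written uniquely as $\sum_j|u|^{2j}H_{k-2j}(u)$, where $H_i$ is harmonic and homogeneous of degree $i$. For a symmetric tensor $T$ of order $k$, we write $[T]$ for the tensor of $H_k$, that is, for the traceless part of $T$. Next, put the words of a document in random order, and let $X_a$ be the tensor product of the one-hot vectors of the first $a$ words. Then $E[X_a\mid h]=(Ph)^{\otimes a}$.

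**Proposition 1.** *Let $\|M\|\le2$, $0\le a\le l$, and $j,k\ge0$ with $a+j+k\ge1$. Given $\alpha_0$ and $s$, the tensor*
$$\sum_i\beta_j(\zeta_i)\,p_i^{\otimes a}\otimes[\mu_i^{\otimes k}]$$
*can be estimated from the empirical means of $X_{a'}\otimes y^{\otimes b}$, $a'\le a$, $b\le k+2j$, with error at most $C(s^k/\sqrt n+s^{-2})$. This holds with any prescribed probability below one, and $C$ depends on this probability and on $m,j,k$.*

*Proof.* Write $h=g/\sum_ig_i$ with independent $g_i\sim\mathrm{Gamma}(\alpha_i,1)$. The sum $\sum_ig_i$ is independent of $h$, and so
$$E\Big[(Pg)^{\otimes a}\otimes\Big(\sum_ig_iy_i\Big)^{\otimes b}\Big]=(\alpha_0)_{a+b}\,E[X_a\otimes y^{\otimes b}].$$
Consider the formal series $\Psi(w,u)=\log E\exp(w\cdot Pg+u\cdot\sum_ig_iy_i/s)$. Its part of degree $a$ in $w$ and degree $k+2j$ in $u$ is a polynomial in the moments $E[X_{a'}\otimes(y/s)^{\otimes b}]$. All moments of $y/s$ are bounded uniformly in $s\ge1$. By Chebyshev's inequality, plugging in empirical moments estimates this part with error $O(n^{-1/2})$.

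By independence, $\Psi$ is the sum over $i$ of the series (1) with $\zeta=\zeta_i$, $z=w\cdot p_i+u\cdot\mu_i/s$, and $v=|u|^2/2$. From the part above, extract the component of the form $|u|^{2j}H_k(u)$. Terms of (1) with a power of $v$ above $j$ do not contribute to it. The terms with $v^j$ contribute a known positive multiple of $s^{-k}$ times the desired tensor. Terms with a lower power of $v$ have degree at least $k+2$ in $\mu_i/s$ and contribute $O(s^{-k-2})$. Rescaling proves the claim. □

The equations are useful because the weights $\beta_j$ distinguish the types. For an integer $J$, define
$$\phi(\zeta)=\big(\beta_j(\zeta)\,p^{\otimes t}\big)_{1\le j\le J}.$$

**Lemma 1.** *There is a $J=J(t,d)$ such that (a) the vectors $\phi(\zeta)$ of any at most $t$ distinct types are linearly independent, and (b) the sum $\sum_{i=1}^t\phi(\zeta_i)$ determines the profile up to permutation.*

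*Proof.* We first show that $b_j(\alpha)\sim(\alpha)_{2j}$ as $j\to\infty$, an instance of a general principle for divergent series [Bender, 1975]. Let $a_j=(\alpha)_{2j}/j!$ and $L_j=b_j(\alpha)/j!$, so that $\sum_{j\ge1}L_jv^j=\log\sum_{j\ge0}a_jv^j$. Differentiating gives $ja_j=\sum_{k=1}^jkL_ka_{j-k}$, and hence
$$|L_j-a_j|\le\sum_{k=1}^{j-1}|L_k|\,a_{j-k}.$$
By Stirling's formula, $a_j\asymp4^jj!\,j^{\alpha-3/2}$. Therefore,
$$\delta_j:=\sum_{k=1}^{j-1}\frac{a_ka_{j-k}}{a_j}\le C\sum_{1\le k\le j/2}k^{\alpha-3/2}\binom jk^{-1}\longrightarrow0$$
by dominated convergence, since $\binom jk\ge2^k$ in this range. The inequality $|L_j/a_j-1|\le\delta_j\max_{k<j}|L_k|/a_k$ now shows first that $L_j/a_j$ is bounded and then that it tends to one. Thus,
$$\beta_j(\zeta)\sim\tau^{2j}\,(2j)!\,(2j)^{\alpha-1}/\Gamma(\alpha).$$
Distinct pairs $(\alpha,\tau)$ give distinct orders of growth, so their sequences $(\beta_j)_{j\ge1}$ are linearly independent.

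Take $J=\infty$ for the moment. A linear relation among the $\phi(\zeta)$ splits into relations $\sum_ic_ip_i^{\otimes t}=0$, one for each value of $(\alpha,\tau)$. Since the entries of $p_i$ sum to one, such a relation implies $\sum_ic_if(p_i)=0$ for all polynomials $f$ of degree at most $t$. Interpolation gives (a). For (b), we obtain two multisets of at most $t$ word distributions. They have the same size, and their projections $w\cdot p$ have the same power sums up to order $t$. By Newton's identities, the projected multisets agree. Choosing a $w$ that separates all the points proves (b).

Finally, the relations in (a) and (b) are systems of polynomial equations, indexed by $j$, in finitely many variables. By Hilbert's basis theorem, finitely many values of $j$ generate each system. □

Topics within one class receive the same weights, so only sums over the class are visible. Three such sums suffice to recover the means.

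**Lemma 2.** *Let $M,M'\in\mathbb R^{m\times q}$, $q\le m$, have all singular values in $[1/4,2]$. Then, with $C$ depending only on $m$,*
$$\operatorname{dist}(M,M')\le C\sum_{k=1}^{\min(q,3)}\Big|\sum_i[\mu_i^{\otimes k}]-\sum_i[\mu_i'^{\otimes k}]\Big|.$$

*Proof.* We first restore the traces, using the null-vector idea of [Hsu and Kakade, 2013]. Let $A=\sum_ic_i\nu_i^{\otimes2}$ and $T=\sum_ic_i\nu_i^{\otimes3}$ with $c_i>0$ and bounded vectors $\nu_i$ that do not span $\mathbb R^m$. Let $A'$ and $T'$ be of the same form. We claim that
$$|A-A'|\le C\,\big|[A-A']\big|,\qquad|T-T'|\le C\,\big|[A-A']\big|+C\,\big|[T-T']\big|.\tag{2}$$
Write $A-A'=[A-A']+\gamma I$. Both $A$ and $A'$ have smallest eigenvalue zero, so Weyl's inequality gives $|\gamma|\le|[A-A']|$. Next, write $T-T'=[T-T']+\mathrm{sym}(I\otimes v)$, and choose a unit vector $e$ orthogonal to all $\nu_i$. Then $T(\cdot,e,e)=0$ and $|T'(\cdot,e,e)|\le Ce^\top A'e\le C|A-A'|$. Moreover, $\mathrm{sym}(I\otimes v)(\cdot,e,e)=(v+2(v\cdot e)e)/3$ has norm at least $|v|/3$. This proves (2).

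Let $\delta$ be the sum in the lemma. The case $q=1$ is trivial. For $q\ge2$, the centroids $\bar\mu,\bar\mu'$ differ by at most $\delta$, and the vectors $\nu_i=\mu_i-\bar\mu$ do not span $\mathbb R^m$. With $c_i=1$, we have
$$\sum_i\mu_i^{\otimes2}=A+q\bar\mu^{\otimes2},\qquad\sum_i\mu_i^{\otimes3}=T+3\,\mathrm{sym}(A\otimes\bar\mu)+q\bar\mu^{\otimes3}.$$
So (2) gives $|A-A'|\le C\delta$. If $q=2$, then $A=2\nu_1^{\otimes2}$ with $|\nu_1|\ge c$, and the claim follows from $|\nu-\nu'|\,|\nu+\nu'|\le\sqrt2\,|\nu^{\otimes2}-\nu'^{\otimes2}|$.

If $q\ge3$, then (2) also gives $|F(M)-F(M')|\le C\delta$ for $F(M)=\sum_i\mu_i^{\otimes3}$. For linearly independent columns, $F(M)$ determines $M$ up to permutation [Kruskal, 1977]. The differential of $F$ is injective too. Indeed, suppose $\sum_i\mathrm{sym}(\mu_i\otimes\mu_i\otimes v_i)=0$. Contracting twice with the dual vector $\mu_i^*$ gives $v_i+2(v_i\cdot\mu_i^*)\mu_i=0$, and hence $v_i=0$. Now consider a sequence of pairs with $|F(M)-F(M')|/\operatorname{dist}(M,M')\to0$. By compactness, after relabeling and passing to a subsequence, both members converge to a common limit, and their normalized differences converge to a kernel vector of the differential. This is impossible, which proves the lemma. □

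In the next section, we combine these facts into an estimator.

## 3 Estimation Algorithm

The constants in the previous section depend on the dimension. As in [Doss *et al.*, 2023], we therefore first project the data onto a subspace of bounded dimension. Principal components alone would not give the rate $ms^2$, so we add the correlations of $y$ with powers of its squared norm.

The algorithm receives $t,\alpha_0,s$, and a compact set $\Omega$ of profiles that contains $\eta$. Let $\omega(s)$ be the largest distance, up to permutation, between two profiles in $\Omega$ whose sums $\sum_i\phi(\zeta_i)$ differ by at most $s^{-1/2}$. By Lemma 1(b) and compactness, $\omega(s)\to0$ as $s\to\infty$.

---

**Algorithm 1** Class-wise method of moments

**Input:** $n$ documents with $l\ge t$ words, split into two halves
**Output:** estimates of the means $\mu_i$

1. Let $R=|y|^2/(ms^2)$. From the first half, compute the averages of $X_t\otimes R^jy$ for $0\le j\le J$, read as $d^t(J+1)$ vectors in $\mathbb R^m$. Also compute the top $t$ eigenvectors of the average of $yy^\top$. Let $V$ be the span of all these vectors and $\Pi$ the orthogonal projection onto $V$.
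2. Project the features of the second half onto $V$. Use Proposition 1 in $V$ to compute estimates $\widehat W_k$ of $W_k=\sum_i\phi(\zeta_i)\otimes[(\Pi\mu_i)^{\otimes k}]$ for $0\le k\le3$.
3. Choose $\hat\eta\in\Omega$ to minimize $|\sum_i\phi(\hat\zeta_i)-\widehat W_0|$. Link topics with $|\hat\zeta_i-\hat\zeta_{i'}|\le2\omega(s)$, and pick one type $\hat\zeta_G$ from each connected group $G$.
4. For $k=1,2,3$, solve $\widehat W_k\approx\sum_G\phi(\hat\zeta_G)\otimes\widehat S_{G,k}$ by least squares.
5. For each $G$, output vectors $\hat\mu_i\in V$, $i\in G$, that form a matrix with singular values in $[1/4,2]$ and minimize $\sum_{k=1}^{\min(|G|,3)}\big|\sum_{i\in G}[\hat\mu_i^{\otimes k}]-\widehat S_{G,k}\big|$.

---

The following lemma shows that little is lost in the first step.

**Lemma 3.** *If $s\ge C$ and $n\ge2m$, then with probability at least $0.95$,*
$$\|(I-\Pi)M\|\le Cs^{\min(r,2)}\sqrt{m/n}.$$

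*Proof.* Let $r\ge2$. We have $E[yy^\top]=A+s^2E[Q]I$, where $A=MHM^\top$ and $H=E[hh^\top]$ is positive definite. The vector $y/s$ is sub-Gaussian with bounded norm. So the empirical second moment has spectral error $\delta\le Cs^2\sqrt{m/n}$ with probability $0.95$ [Vershynin, 2012, Remark 5.40]. Since $A$ has rank $t$, Weyl's inequality gives $\|(I-\Pi)A\|\le2\delta$. The claim follows from $M=A(M^\dagger)^\top H^{-1}$.

Let $r=1$, and let $Z$ be standard Gaussian in $\mathbb R^m$. Given $h$, the variable $\sqrt R$ is within $2/s$ of $\sqrt{Q/m}\,|Z|$. Hence $E[R^j\mid h]=Q^jE(|Z|^2/m)^j+O(1/s)$, uniformly in $m$. Gaussian integration by parts gives
$$E[R^jy\mid h]=Mh\;E[R^j\mid h]+\frac{2jQ}m\,E[R^{j-1}y\mid h].$$
By induction, $E[R^jy\mid h]$ is the vector $Mh$ times a scalar $\gamma_jQ^j+O(1/s)$, where $1\le\gamma_j\le C$. Let $B$ be the matrix whose columns are the expectations of the averages in Step 1. Then
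$$B=M\big(\Lambda D+O(1/s)\big),$$
where $\Lambda$ collects the $t$-vectors $E[X_t\otimes Q^jh]$ and $D$ is diagonal with entries $\gamma_j$.

We show that $\Lambda$, which depends only on $\eta$, has rank $t$. If $\lambda^\top\Lambda=0$, then $E[(\lambda\cdot h)(w\cdot Ph)^aQ^j]=0$ for all $w$, $a\le t$, and $j\le J$. By homogeneity, the same holds with the Gamma vector $g$ in place of $h$. Consider the joint cumulant of $\lambda\cdot g$, of $t$ copies of $w\cdot Pg$, and of $j$ copies of $\sum_i\tau_i^2g_i^2$, for $1\le j\le J$. Every term in its moment expansion has one of these vanishing moments as a factor. By (1), the cumulant equals
$$(2j)_{t+1}\sum_i\lambda_i\,\beta_j(\zeta_i)\,(w\cdot p_i)^t.$$
Thus $\sum_i\lambda_i\phi(\zeta_i)=0$, and Lemma 1(a) gives $\lambda=0$.

For large $s$, it follows that $M=BL$ with $\|L\|\le C$. The columns of the empirical version $\widehat B$ lie in $V$, so $\|(I-\Pi)M\|\le C|\widehat B-B|$. Since $E|R^jy|^2\le Cms^2$, Chebyshev's inequality completes the proof. □

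## 4 Sample Complexity

In this section, we bound the number of samples that Algorithm 1 needs and then show that no estimator needs fewer.

**Theorem 1.** *Let $l\ge t$ and $\eta\in\Omega$. There is a constant $C$ such that for every $\varepsilon\in(0,1/20]$ there is an $s_0=s_0(\varepsilon,\eta,\Omega)$ with the following property. For all $s\ge s_0$, $m\ge t$, and $n\ge CN_r/\varepsilon^2$, Algorithm 1 is $\varepsilon$-accurate.*

*Proof.* By Lemma 3, we have $\|(I-\Pi)M\|\le\varepsilon/4$ with probability $0.95$. On this event, $\Pi M$ has singular values in $[1/4,2]$. Given $V$, the projected documents follow the same model with means $\Pi\mu_i$, in dimension at most $t+d^t(J+1)$. By Proposition 1, with conditional probability $0.95$,
$$|\widehat W_k-W_k|\le C(s^k/\sqrt n+s^{-2}),\qquad0\le k\le3.$$
Since $n\ge s^2$, the error for $k=0$ is at most $s^{-1/2}/2$ for large $s$. So $\hat\eta$ is within $\omega(s)$ of $\eta$. Once $4\omega(s)$ is below the smallest distance between distinct types of $\eta$, the groups in Step 3 are exactly the classes.

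By Lemma 1(a) and continuity, the linear system in Step 4 is well conditioned for large $s$. Therefore,
$$\Big|\widehat S_{G,k}-\sum_{i\in G}[(\Pi\mu_i)^{\otimes k}]\Big|\le C\big(s^k/\sqrt n+s^{-2}+\omega(s)\big).$$
The vectors $\Pi\mu_i$ are feasible in Step 5. By Lemma 2, the output is within $C(s^{\min(r,3)}/\sqrt n+s^{-2}+\omega(s))$ of $\Pi M$. The first term is at most $\varepsilon/4$ by the choice of $n$. The other two add up to at most $\varepsilon/2$ for $s\ge s_0$. □

The assumption $l\ge t$ is used only to separate types that differ in nothing but their word distributions. For shorter documents, one can discard the text and apply Theorem 1 with $r$ computed from the pairs $(\alpha_i,\tau_i)$. In particular, distinct Dirichlet parameters give the bound $ms^2/\varepsilon^2$ for every document length.

For the lower bound, we use that neither the words nor the noise level can tell tied topics apart. What remains is a Gaussian location mixture, to which the moment-matching bound of [Bandeira *et al.*, 2017; Wu and Yang, 2020] applies. We include its short proof.

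**Lemma 4.** *Let $G$ be a set of topics of equal type and $\rho\in\{1,2,3\}$. Suppose that $M,M'\in\mathcal M$ differ only in the columns in $G$, and that $\sum_{i\in G}\mu_i^{\otimes k}=\sum_{i\in G}\mu_i'^{\otimes k}$ for $1\le k<\rho$. Then the Kullback–Leibler divergence between the two laws of a document is at most $C\|M-M'\|^2/s^{2\rho}$.*

*Proof.* Revealing variables whose law does not depend on $M$ can only increase the divergence. For $\rho=1$, we reveal $h$ and obtain the bound $E\big[|(M-M')h|^2/(2s^2Q)\big]$.

For $\rho\ge2$, we reveal the orbit of $h$ under permutations of $G$. The Dirichlet density, the vector $Ph$, and $Q$ are constant on this orbit. Hence, given the orbit and $x$, the vector $h$ is uniform on the orbit. Its mean $\bar h$ is constant on $G$, so $M\bar h=M'\bar h$. After a common shift and scaling, the two conditional laws of $y$ are those of $a+Z$ and $a'+Z$, where $Z$ is an independent standard Gaussian and
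$$a=\frac{M(h-\bar h)}{s\sqrt Q},\qquad a'=\frac{M'(h-\bar h)}{s\sqrt Q}.$$
Both vectors are centered and have norm at most $C/s$, and $|a-a'|\le C\|M-M'\|/s$. The covariance of $h$ on the orbit is a multiple of the centering matrix on $G$. So for $\rho=3$, the second moments of $a$ and $a'$ agree as well.

Relative to the standard Gaussian, $a+Z$ has density $f(z)=E_a\,e^{a\cdot z-|a|^2/2}$. Define $f'$ in the same way. Jensen's inequality gives $f'\ge e^{-E|a'|^2/2}\ge c$. Using $E\,e^{(a+b)\cdot Z-|a|^2/2-|b|^2/2}=e^{a\cdot b}$ for fixed $a,b$, we find
$$\mathrm{KL}\le\chi^2\le C\,E\big(f(Z)-f'(Z)\big)^2=C\sum_{k\ge\rho}\frac{|Ea^{\otimes k}-Ea'^{\otimes k}|^2}{k!}\le C\|M-M'\|^2\sum_{k\ge\rho}\frac{k^2(C/s)^{2k}}{k!}.$$
The last sum is $O(s^{-2\rho})$ for $s\ge1$. □

**Theorem 2.** *For every profile and every $l\ge0$ there is a $c>0$ such that, for all $s\ge1$, $m\ge t$, and $\varepsilon\in(0,1/20]$, every $\varepsilon$-accurate estimator has $n\ge cN_r/\varepsilon^2$. This holds even if the estimator knows $\eta$ and $s$.*

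*Proof.* Let $M_0=(e_1,\dots,e_t)$ consist of standard basis vectors. All matrices below lie in $\mathcal M$ and have their columns within $1/4$ of those of $M_0$. The identity is therefore the optimal permutation between any two of them.

Choose a $1/2$-separated set of at least $2^m$ vectors $u$ in the unit ball of $\mathbb R^m$. The matrices $M_0+5\varepsilon\,ue_1^\top$ have pairwise distances above $2\varepsilon$, so an $\varepsilon$-accurate estimator identifies $u$ with probability $0.9$. Fano's inequality and Lemma 4 with $\rho=1$ give
$$Cn\varepsilon^2/s^2\ge(0.9m-1)\log2\ge0.4\,m\log2.$$
If topics $1$ and $2$ are tied, we use the matrices $M_0+5\varepsilon\,u(e_1-e_2)^\top$ instead. They share the sum $\mu_1+\mu_2$, so Lemma 4 applies with $\rho=2$ and gives $n\ge cms^4/\varepsilon^2$.

If topics $1,2,3$ are tied, we rotate $e_1,e_2,e_3$ within their span about the axis $e_1+e_2+e_3$, until each has moved by $3\varepsilon$. This preserves $\sum_{i\le3}\mu_i$ and $\sum_{i\le3}\mu_i^{\otimes2}$. An $\varepsilon$-accurate estimator forces the two laws of the sample to have total variation distance at least $0.8$. Pinsker's inequality and Lemma 4 with $\rho=3$ give $n\ge cs^6/\varepsilon^2$. Together with the previous bound, this proves the case $r\ge3$. □

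For $r=1$, the proof remains valid if all the proportions $h$ are revealed. At high noise and without ties, observing them would thus save only a constant factor. In the next section, we show that low-order moments do not share this property.

## 5 Limits of Low-Order Moments

An estimator has *order $K$* if it uses the data only through the empirical moments of $(x,y)$ up to order $K$. It may know $\eta$ and $s$ and may use unlimited computation. The algorithm of [Giesen *et al.*, 2021] has order three. In this section, $m$ is fixed and the constants may depend on it.

To cover all functions of the empirical moments, we need a central limit theorem in total variation. Let $f(y)\in\mathbb R^D$ list the nonconstant monomials in $y$ of degree at most $K$, and let $U$ be the uniform distribution on the unit ball of $\mathbb R^m$.

**Lemma 5.** *Let $F_1,F_2,\dots$ be laws on $\mathbb R^m$ with $F_\nu\ge\kappa U$ for a fixed $\kappa\in(0,1)$. Suppose that all their moments converge to those of a law $F$ that has a density. If $n_\nu\to\infty$, then for independent samples $y^{(a)}$ from $F_\nu$,*
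$$Y_\nu=n_\nu^{-1/2}\sum_{a=1}^{n_\nu}\big(f(y^{(a)})-E_{F_\nu}f\big)$$
*converges in total variation to the nondegenerate Gaussian $\mathcal N(0,\mathrm{Cov}_Ff)$.*

*Proof.* We use Prokhorov's theorem. It states that normalized sums of i.i.d. vectors with finite third moments converge to their Gaussian limit in total variation if some convolution power of their law has a nonzero absolutely continuous part [Bhattacharya and Rao, 1976, Section 19].

No nontrivial linear combination of the entries of $f$ is constant on a set of positive measure. So $\mathrm{Cov}_Ff$ is nonsingular, and the partial derivatives of $f$ on the ball span $\mathbb R^D$. The sum of $D$ copies of $f$ is thus a submersion at some point, and Prokhorov's theorem applies to $f$ under $U$.

Draw each sample from $U$ with probability $\kappa$, and from $(F_\nu-\kappa U)/(1-\kappa)$ otherwise. Write $Y_\nu=A_\nu+B_\nu$, where $A_\nu$ is $n_\nu^{-1/2}$ times the sum of $f(y^{(a)})-E_Uf$ over the samples of the first kind. Condition on the kinds and on the samples of the second kind. This fixes $B_\nu$, and the conditional law of $A_\nu$ tends to $\mathcal N(0,\kappa\,\mathrm{Cov}_Uf)$ in total variation, in probability. Hence, $Y_\nu$ is within $o(1)$ in total variation of $A+B_\nu$, where $A$ is an independent Gaussian with this law.

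The densities of $A+B_\nu$ are uniformly bounded and uniformly Lipschitz. By Lyapunov's theorem, $Y_\nu$, and hence $A+B_\nu$, converges weakly to $\mathcal N(0,\mathrm{Cov}_Ff)$. The densities therefore converge pointwise, and Scheffé's lemma completes the proof. □

**Theorem 3.** *Let $l\ge0$, and suppose that $q$ topics share a word distribution, with arbitrary $\alpha_i$ and $\tau_i$. Let either*

*(i) $q\ge2$, $K=2q-2$, and $\rho=2$, or*

*(ii) $q\ge4$, $K=3$, and $\rho=3$.*

*Then there are $c,\varepsilon_0>0$ such that, for every $\varepsilon\le\varepsilon_0$ and all sufficiently large $s$, no estimator of order $K$ is $\varepsilon$-accurate with $n\le cs^{2\rho}/\varepsilon^2$.*

*Proof.* Let $G$ be the set of these topics, $\lambda=\sum_{i\in G}h_i$, and $\xi=h_G/\lambda$. The vector $\xi$ is Dirichlet distributed and independent of $\lambda$ and the remaining proportions. Since $Ph$ does not involve $\xi$, it is independent of these variables and $x$ jointly. Also, $Q=\lambda^2Q_G+\sum_{i\notin G}\tau_i^2h_i^2$ with $Q_G=\sum_{i\in G}\tau_i^2\xi_i^2$.

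The conditional mean $E[f(y/s)\mid x]$ is a fixed linear function of the tensors
$$s^{-k}\,E[(Mh)^{\otimes k}Q^j\mid x],\qquad k+2j\le K.\tag{3}$$
We construct an $M\in\mathcal M$ with $\operatorname{dist}(M,M_0)=3\varepsilon$ and $\|M-M_0\|\le C\varepsilon$ for which all tensors (3) with $k<\rho$ equal those of $M_0$. The tensors with $k=0$ do not depend on $M$.

In case (i), the tensors with $k=1$ have $j\le q-2$. The $q-1$ linear equations $E[(v\cdot\xi)Q_G^j]=0$, $0\le j\le q-2$, have a solution $v\in\mathbb R^G$ with $\max_i|v_i|=1$. Extend $v$ by zeros and set $M=M_0+3\varepsilon\,e_1v^\top$. Expanding $Q^j$ and using the independence of $\xi$ gives $E[(v\cdot h)Q^j\mid x]=0$, as required.

In case (ii), let $H=E[\xi\xi^\top]$. As $q\ge4$, there is a plane in $\mathbb R^G$ orthogonal to both $H^{-1/2}E\xi$ and $H^{-1/2}E[\xi Q_G]$. Let $R_\theta$ rotate this plane by the angle $\theta$, and put $O_\theta=H^{1/2}R_\theta H^{-1/2}$. Then
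$$O_\theta E\xi=E\xi,\qquad O_\theta E[\xi Q_G]=E[\xi Q_G],\qquad O_\theta HO_\theta^\top=H.$$
Obtain $M$ by multiplying the block of columns $G$ of $M_0$ by $O_\theta$. By the independence of $\xi$, this preserves (3) for $(k,j)=(1,0),(1,1),(2,0)$. For small $\theta$, both $\operatorname{dist}(M,M_0)$ and $\|M-M_0\|$ are of order $\theta$, so we can choose $\theta$ as required.

In both cases, the conditional means $E[f(y/s)\mid x]$ under $M$ and $M_0$ differ by at most $C\varepsilon s^{-\rho}$. Now give the estimator all $n$ count vectors and, for each of the finitely many possible values $x$, the sum of $f(y/s)$ over the documents with this value. These data determine the empirical moments up to order $K$. The count vectors have the same law under both models. Given the count vectors, the sums are independent, and each has some number $n'\le n$ of i.i.d. terms.

Fix $x$, and consider any sequence with $s\to\infty$ and $n'\le cs^{2\rho}/\varepsilon^2$. Passing to a subsequence, we may assume that $n'$ is bounded or tends to infinity. If it is bounded, the two laws of the sum have total variation distance $o(1)$, since each document contributes a divergence of $O(s^{-2})$. If $n'\to\infty$, then Lemma 5 applies to both conditional laws of $y/s$. Indeed, their densities are bounded below on the unit ball, and their moments converge to those of $\sqrt Q\,Z$ given $x$. The two limiting Gaussians coincide, and the two normalized centerings differ by at most $C\sqrt{n'}\,\varepsilon s^{-\rho}\le C\sqrt c$. So the total variation distance is at most $C\sqrt c+o(1)$.

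This bound is uniform in $n'$, because the sequence was arbitrary. Summing over $x$ and choosing $c$ small, the two laws of all the data given to the estimator are within total variation distance $1/2$ for large $s$. An $\varepsilon$-accurate estimator would require a distance of at least $0.8$. □

If the $\alpha_i$ are distinct, Theorems 1 and 3(ii) exhibit a gap of order $s^4$ between the best estimator and the best estimator of order three. Theorem 3(i) shows that no fixed order closes the gap for all $t$. Without text we have $q=t$, and both thresholds are then exact.

**Proposition 2.** *Let $d=1$ and $m>t\ge4$. For almost every profile, all small $\varepsilon$, and all $s$ large in terms of $\varepsilon$, the best estimator of order $K$ that knows $\eta$ and $s$ has a sample complexity of order*
$$s^6/\varepsilon^2\ \ (K=3),\qquad s^4/\varepsilon^2\ \ (4\le K\le2t-2),\qquad s^2/\varepsilon^2\ \ (K\ge2t-1).$$

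*Proof.* The lower bounds are Theorems 2 and 3. By Proposition 1 with $a=0$, the moments up to order $k+2j$ give $\sum_i\beta_j(\zeta_i)[\mu_i^{\otimes k}]$ with error $O(s^k/\sqrt n+s^{-2})$. We fit $M\in\mathcal M$ to a selection of these statistics by least squares. Since $m>t$, the bounds (2) allow us to drop the brackets in the selections below. As in Lemma 2, it then suffices to check that the selection is injective in $M$ and has an injective differential.

For $K=2t-1$, select $k=1$ and $0\le j<t$. These statistics are linear in $M$, with coefficient matrix $(\beta_j(\zeta_i))$. In its determinant, the monomial $\prod_i\tau_i^{2(i-1)}$ has the coefficient $\alpha_1\prod_{i\ge2}b_{i-1}(\alpha_i)$. Since $b_j(\alpha)=(2j-1)!\,\alpha+O(\alpha^2)$ is a nonzero polynomial, the determinant is nonzero almost everywhere.

For $K=4$, select $M\alpha$ and the matrices $MD_jM^\top$ for $j=0,1$, where $D_j=\operatorname{diag}(\beta_j(\zeta_i))$. This is a simultaneous diagonalization in the spirit of [Cardoso, 1989]. The entries $(\alpha_i+1)\tau_i^2$ of $D_1D_0^{-1}$ are distinct almost everywhere. Any other solution has the form $ML$ with $LD_jL^\top=D_j$. Then $D_0^{-1/2}LD_0^{1/2}$ is orthogonal and commutes with $D_1D_0^{-1}$. So $L$ is a diagonal sign matrix, and $ML\alpha=M\alpha$ forces $L=I$. Likewise, a kernel vector of the differential has the form $ML$ with $LD_j+D_jL^\top=0$ for $j=0,1$, which forces $L=0$.

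For $K=3$, select $\sum_i\alpha_i\mu_i^{\otimes2}$ and $\sum_i\alpha_i\mu_i^{\otimes3}$, as [Giesen *et al.*, 2021] do. As in Lemma 2, the tensor has an injective differential and determines the vectors $v_i=\alpha_i^{1/3}\mu_i$ up to order. The matrix equals $\sum_i\alpha_i^{1/3}v_i^{\otimes2}$, so it determines the order when the $\alpha_i$ are distinct. □

## 6 Conclusions

We have determined the high-noise sample complexity of the topic means in the mixed topic model, up to constant factors, for well-conditioned means and documents with at least $t$ words. The noise exponent is $2$, $4$, or $6$, depending only on whether the largest class of tied topics has one, two, or more members. With three tied topics, no method improves on the exponent $6$. Without ties, three moments can be far from optimal, and higher moments, although noisier, lower the exponent.

Our constants depend on the profile, and the number $J$ of moment equations in Algorithm 1 is not explicit. The dependence on $t$, the transition near a tie, and the exact exponent for shorter documents remain open.
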